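# Minimax risk for reflected Ornstein–Uhlenbeck processes sampled with their regulator at arbitrary times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the drift parameter $\theta$ of an Ornstein–Uhlenbeck process reflected at zero can be estimated from $n$ readings of the state and its regulator. The drift and the volatility are unknown and lie in a compact rectangle. For every deterministic sampling design ending at time $T\ge1$, the minimax quadratic risk is of order $1/n+1/T$, with constants independent of the design. The lower bound also holds for adaptively chosen times. We characterize the deterministic designs for which the continuous-time asymptotic variance $2\theta$ is attainable. We also obtain the exact local asymptotic minimax risk $2\theta^2/((1+4q)n)$ for deterministic designs in which a proportion $q$ of the gaps diverge and the rest vanish, provided $T/n\to\infty$ and the initial state is positive.

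*Keywords:* Reflected Ornstein–Uhlenbeck process, Minimax lower bound, Local time, Sampling design, Least squares estimator

## 1. Introduction

Let $W$ be a standard Brownian motion on a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$. The reflected Ornstein–Uhlenbeck (OU) process is the nonnegative solution of
$$
dX_t=-\theta X_t\,dt+\sigma\,dW_t+dL_t,\qquad X_0=x\ge0, \tag{1.1}
$$
where the regulator $L$ is continuous and nondecreasing, starts from $0$, and grows only when $X=0$. The initial state $x$ is known. The parameter $\vartheta=(\theta,\sigma)$ belongs to a compact rectangle $K=\Theta\times[\sigma_-,\sigma_+]\subset(0,\infty)^2$ with nonempty interior.

This process approximates queues with reneging (Ward and Glynn, 2003). There $L$ represents cumulative idle time, which can be read from a counter whenever the queue is inspected.

For continuous observations, maximum likelihood estimation is studied in Bo et al. (2011), and a Cramér–Rao type bound is given in Zang and Zhang (2016). Moment estimators based on states sampled at a fixed step are studied in Hu et al. (2015) and Hu and Xi (2021). Han and Zhang (2022) record both $X$ and $L$ at the times $t_k=kh$. They propose the least squares estimator (LSE)
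$$
\tilde\theta_n=-\frac{\sum_{k=0}^{n-1}X_{t_k}(\Delta_kX-\Delta_kL)}{h\sum_{k=0}^{n-1}X_{t_k}^2},
$$
where $\Delta_k$ denotes the increment over $[t_k,t_{k+1}]$. It does not require knowledge of $\sigma$. They obtain $\sqrt{nh}(\tilde\theta_n-\theta)\Rightarrow\mathcal N(0,2\theta)$ when $nh\to\infty$ and $nh^{1+2\alpha}\to0$ for some $\alpha\in(0,1/2)$.

In this paper, we determine what any estimator can achieve from such readings. A *design* is a set of times $0=t_0<t_1<\dots<t_n=T$ at which $(X,L)$ is recorded. Its gaps are $h_k=t_{k+1}-t_k$. Designs are deterministic unless called *adaptive*. In an adaptive design, $t_{k+1}$ is a measurable function of the earlier readings, and we require only $t_n\le T$. Our results are as follows.

1. For every design with $T\ge1$, the minimax risk over $K$ is of order $1/n+1/T$. Adaptive designs cannot improve this order (Theorems 6 and 7).
2. As $T\to\infty$, the local minimax risk is asymptotic to $2\theta/T$ if and only if $\sum_k h_k\min(h_k,1)=o(T)$. For equal gaps this means $h\to0$, and within that regime the uncorrected LSE has its stated limit exactly when $nh^3\to0$ (Theorem 8).
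3. If $x>0$, $n\to\infty$, $T/n\to\infty$, a proportion $q$ of the gaps diverge and the rest vanish, the local minimax risk is asymptotic to $2\theta^2/((1+4q)n)$ (Theorem 9).

Thus the placement of the readings affects only the constant. This fails without the regulator (Remark 10). The main difficulty is the lower bound $1/n$. The regulator accumulates information between readings, so a long gap cannot be treated as one draw from the invariant law. The least favorable alternatives also change $\sigma$, so their path laws are mutually singular and Girsanov's theorem does not apply.

The closest earlier result we know is that of Duval and Hoffmann (2011). They find the same two orders for a compound Poisson process sampled at equal steps, with a growth condition on the step for their sparse-sampling bound. Estimation from a regulator appears in Hu and Lee (2013) for reflected fractional Brownian motion. The condition $nh^3\to0$ is familiar for unreflected diffusions (Florens-Zmirou, 1989). Enlarging the observation to obtain a lower bound is a standard device; see Gloter and Gobet (2008). Here we reveal the first and last zero in each gap.

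Section 2 collects the preliminary estimates. Section 3 proves the main results. Section 4 evaluates the constants for several designs, and Section 5 concludes.

## 2. Preliminaries

We write $\Rightarrow$ for convergence in distribution and $\|\cdot\|_p$ for the $L^p$ norm, $2\le p<\infty$. Positive constants $c,C$ may depend on $K$, $x$ and $p$, but not on the design. The variables $Z,Z_1,Z_2$ are independent and standard normal, with density $\phi$. Put
$$
\kappa=\sqrt{2/\pi},\qquad v=\frac{\sigma^2}{2\theta},\qquad \mu=\kappa\theta\sqrt v=\sigma\sqrt{\theta/\pi},\qquad \delta_k=h_k\wedge1 .
$$
A gap is *short* if $h_k\le1$ and *long* otherwise.

By Tanaka's formula, $(X,L)$ has the law of the absolute value of an ordinary OU process together with its local time at zero. Hence the invariant law $\nu$ is that of $\sqrt v|Z|$. For the process started at $y$,
$$
X_t\overset d=\Big|e^{-\theta t}y+\sqrt{v(1-e^{-2\theta t})}\,Z\Big|,\qquad \|X_t-y\|_p\le C\sqrt{t\wedge1}\,(1+y). \tag{2.1}
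$$
We denote the transition semigroup by $P_t$. The *standard process* $(X^\circ,L^\circ)$ has $\theta=1$ and $\sigma=\sqrt2$. In general,
$$
(X_t,L_t)_{t\ge0}\overset d=\sqrt v\,(X^\circ_{\theta t},L^\circ_{\theta t})_{t\ge0},\qquad X_0^\circ=x/\sqrt v. \tag{2.2}
$$
Two solutions driven by the same $W$ and started at $y,y'$ satisfy $(X-X')\,d(L-L')\le0$. Consequently,
$$
|X_t-X_t'|\le e^{-\theta t}|y-y'|,\qquad |L_t-L_t'|\le2|y-y'|. \tag{2.3}
$$

The stationary moments are expressed through the functions
$$
r(s)=\frac2\pi\Big(\sqrt{1-e^{-2s}}+e^{-s}\arcsin e^{-s}\Big),\qquad \chi(s)=\log\Big(1+\sqrt{1-e^{-2s}}\Big),
$$
$$
F(s)=\pi(1-r(s))+s^2+2\int_0^s\chi,\qquad V_h(\theta)=\frac2{\theta^2h}\int_0^{\theta h}\chi .
$$
We have $r'(s)=-\frac2\pi e^{-s}\arcsin e^{-s}$ and $\chi'(s)=(1-e^{-2s})^{-1/2}-1$. Thus $1-r$ and $\chi$ are increasing and concave and vanish at zero, and $2/\pi\le r\le1$.

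**Lemma 1.**

a. *For the process started at $y$, $\|L_t-\mu t\|_p\le C\sqrt t\,(1+y)$.*

b. *For the stationary process,*
$$
\mathbb EX_0X_h=v\,r(\theta h),\quad \mathbb EL_h=\mu h,\quad \operatorname{Var}L_h=\mu^2hV_h(\theta),\quad \mathbb E(X_h-X_0-L_h)^2=\frac{\mu^2F(\theta h)}{\theta^2}.
$$

c. *If $h\to\infty$ while the starting point stays bounded and $\vartheta$ stays in $K$, then*
$$
\Big(\frac{X_h}{\sqrt v},\ \frac{L_h-\mu h}{\mu\sqrt{hV_h(\theta)}}\Big)\Rightarrow(|Z_1|,Z_2).
$$

**Proof of Lemma 1.** By (2.2), it suffices to treat the standard process. We use the martingale method of Mandjes and Spreij (2017). Let $Q'(y)=\kappa e^{y^2/2}\int_y^\infty e^{-z^2/2}dz$. Then $Q'$ is bounded and Lipschitz, $Q'(0)=1$, and $Q''-yQ'=-\kappa$. Itô's formula gives
$$
L_t-\kappa t=Q(X_t)-Q(X_0)-\sqrt2\int_0^tQ'(X_s)\,dW_s. \tag{2.4}
$$
This proves (a) and the formula for $\mathbb EL_h$.

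The first identity in (b) is the formula for the absolute product of two correlated normal variables. The transition density from $0$ to $0$ is
$$
U(t)=\kappa(1-e^{-2t})^{-1/2},
$$
so $\mathbb E_0L_t=\int_0^tU=\kappa(t+\chi(t))$. In stationarity,
$$
\mathbb EL_h^2=2\mathbb E\int_0^h(L_h-L_s)\,dL_s=2\kappa\int_0^h\mathbb E_0L_s\,ds,
$$
which gives the variance. Time reversal preserves the stationary law, fixes $L_h$, and changes the sign of $X_h-X_0$. These two variables are therefore orthogonal, and the last identity follows.

By the ergodic theorem and (2.3), the bracket of the martingale in (2.4), divided by $t$, converges in probability. The martingale central limit theorem applies, and (b) identifies the variance. Finally, $L_h-L_{h-\sqrt h}-\kappa\sqrt h=o_P(\sqrt h)$, while the conditional law of $X_h$ given $\mathcal F_{h-\sqrt h}$ tends to $\nu$. This gives the independence in (c). $\square$

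Let $\xi_k$ be a functional of $(X_t,L_t-L_{t_k})_{t_k\le t\le t_{k+1}}$, and put $m_k(y)=\mathbb E[\xi_k\mid X_{t_k}=y]$. We call $(\xi_k)$ *regular* if, for every $p$,
$$
\|\xi_k\|_p\le C,\qquad |m_k(y)-m_k(y')|\le C\sqrt{\delta_k}\,(1+y+y')|y-y'|.
$$

**Lemma 2.** *For any design, any regular family and any real weights $\alpha_k$,*
$$
\Big\|\sum_k\alpha_k\big(\xi_k-\nu(m_k)\big)\Big\|_p\le C\Big(\sum_k\alpha_k^2\Big)^{1/2}.
$$

**Proof of Lemma 2.** Burkholder's inequality handles the martingale differences $\xi_k-m_k(X_{t_k})$. For the remaining sum, let $\bar m_k=m_k-\nu(m_k)$ and $e_{jk}=e^{-\theta(t_k-t_j)}$. Comparison with an integral gives
$$
\sum_{k\ge j}\delta_ke_{jk}\le C,\qquad \sum_{1\le j\le k}\delta_{j-1}e_{jk}\le C. \tag{2.5}
$$
Set $\Psi_j=\sum_{k\ge j}\alpha_kP_{t_k-t_j}\bar m_k$. Then $\nu(\Psi_j)=0$, and (2.3) gives
$$
|\Psi_j(y)-\Psi_j(y')|\le Cb_j(1+y+y')|y-y'|,\qquad b_j=\sum_{k\ge j}|\alpha_k|\sqrt{\delta_k}\,e_{jk}.
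$$
By (2.5) and the Cauchy–Schwarz inequality, $b_j^2\le C\sum_{k\ge j}\alpha_k^2e_{jk}$. Now
$$
\sum_k\alpha_k\bar m_k(X_{t_k})=\Psi_0(x)+\sum_{j=1}^{n-1}\Big(\Psi_j(X_{t_j})-P_{h_{j-1}}\Psi_j(X_{t_{j-1}})\Big).
$$
Here $|\Psi_0(x)|\le Cb_0$. By (2.1), the $j$th martingale difference has $L^p$ norm at most $Cb_j\sqrt{\delta_{j-1}}$. Since (2.5) gives $\sum_j\delta_{j-1}b_j^2\le C\sum_k\alpha_k^2$, Burkholder's inequality completes the proof. $\square$

We use the van Trees inequality (Gill and Levit, 1995) in the following form.

**Lemma 3.** *Let $p_a$ be probability densities that are continuously differentiable in $a$ and have bounded Fisher information near $[a_0-\varepsilon,a_0+\varepsilon]$. Then the score $S_a=\partial_a\log p_a$ has mean zero. Every estimator $\hat a$ based on a statistic $Y$ satisfies*
$$
\sup_a\mathbb E_a(\hat a-a)^2\ge\Big(\sup_a\mathbb E_a\big(\mathbb E_a[S_a\mid Y]\big)^2+\pi^2/\varepsilon^2\Big)^{-1},
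$$
*with both suprema over this interval.*

**Proof of Lemma 3.** We have $\int_A|\partial_ap_a|\le C(\int_Ap_a)^{1/2}$. By the theorems of Scheffé and Vitali, $\int\partial_ap_a$ is continuous in $a$. Its integral over every interval vanishes by Fubini's theorem, so it is zero.

Take the prior density $\rho(a)=\varepsilon^{-1}\cos^2(\pi(a-a_0)/2\varepsilon)$. Integration by parts gives $\mathbb E[(\hat a-a)(S_a+\rho'/\rho)]=1$. Replace $S_a$ by $\mathbb E_a[S_a\mid Y]$ and apply the Cauchy–Schwarz inequality. $\square$

We next describe the zeros of the standard process started at $x$. Write the ordinary OU process as $e^{-t}(x+B_{e^{2t}-1})$, with $B$ a Brownian motion. Then the first zero $H$ has the law of $\frac12\log(1+x^2/Z^2)$. For $x>0$ its density is
$$
f_x(s)=\frac{\kappa ze^{-z^2/2}}{1-e^{-2s}},\qquad z=\frac{x}{\sqrt{e^{2s}-1}}. \tag{2.6}
$$
By the reflection principle, the density of $X_h$ at $y$ on $\{H>h\}$ is
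$$
\frac{\phi(\zeta)(1-e^{-\omega})}{\sqrt{1-e^{-2h}}},\qquad \zeta=\frac{y-e^{-h}x}{\sqrt{1-e^{-2h}}},\quad \omega=\frac{xy}{\sinh h}. \tag{2.7}
$$

The regulator is the local time at zero with respect to the speed measure $e^{-y^2/2}dy$. The excursion entrance law at time $u$ therefore has density (Salminen et al., 2007, Theorem 1)
$$
f_y(u)e^{-y^2/2}=\frac{\kappa e^{-u}\,we^{-w^2/2}}{1-e^{-2u}},\qquad w=\frac y{\sqrt{1-e^{-2u}}}. \tag{2.8}
$$
Integrating in $y$ shows that the inverse local time has Lévy tail $\bar\Pi(u)=\kappa(e^{2u}-1)^{-1/2}$. Its Laplace exponent is
$$
\Phi(\lambda)=\int_0^\infty(1-e^{-\lambda u})\,\Pi(du)=\sqrt2\,\frac{\Gamma((\lambda+1)/2)}{\Gamma(\lambda/2)}.
$$
Let $g_l(t)$ be its density at level $l$, so that $\int_0^\infty g_l(t)\,dl=U(t)$.

On $\{H<h\}$, put $s=H$, $l=L_h$, $y=X_h$, and let $h-u$ be the last zero before $h$. By the strong Markov property and the compensation formula for excursions, $(s,u,l,y)$ has density
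$$
f_x(s)\,g_l(t)\,f_y(u)e^{-y^2/2},\qquad t=h-s-u>0. \tag{2.9}
$$
For $x=0$, set $s=0$ and omit the first factor.

The next lemma controls the middle factor when time and local time are multiplied by the same number.

**Lemma 4.** *Let $G(a)=a\,g_{al}(at)$ and*
$$
J(t)=\frac1{U(t)}\int_0^\infty\frac{G'(1)^2}{G(1)}\,dl.
$$
*Then $\sup_{t>0}J(t)<\infty$, and $J(t)\to1/2$ as $t\to\infty$. Moreover, if $t\to\infty$ and $(l-\kappa t)/\sqrt t\to m$, then*
$$
\sqrt t\,g_l(t)\to\kappa\gamma^{-1/2}\phi(m/\sqrt\gamma),\qquad \gamma=2\kappa^2\log2 .
$$

**Proof of Lemma 4.** Let $\bar G$ be the maximum of $|G|,|G'|,|G''|$ over $a\in[1/2,3/2]$. Since $G\ge0$, Taylor's formula at the point $1-G'(1)/(2\bar G)$ gives
$$
G'(1)^2\le3\bar G\,G(1). \tag{2.10}
$$
This is a local form of the inequality of Glaeser (1963). It reduces the problem to an upper bound on $\bar G$.

*Step 1: a contour representation.* Put $\Phi_a(\lambda)=a\Phi(\lambda/a)$, which is analytic off $(-\infty,-1/2]$. Below, $j=1,2$ and all estimates are uniform in $a$. By Stirling's formula and Cauchy's estimates, we can fix a large $\xi_0$ such that
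$$
\operatorname{Re}\Phi_a(\lambda)\ge c|\lambda|^{1/2},\qquad |\partial_a^j\Phi_a(\lambda)|\le C|\lambda|^{1/2} \tag{2.11}
$$
whenever $|\lambda|\ge\xi_0$ and $|\arg\lambda|\le2\pi/3$. For $\lambda=\eta+i\xi$ with $|\eta|\le1/4$ and $|\xi|\le\xi_0$,
$$
\Phi_a(\lambda)=\frac\lambda\kappa-\frac{\lambda^2\log2}{\kappa a}+O(|\lambda|^3),\qquad |\partial_a^j\Phi_a(\lambda)|\le C|\lambda|^2,\qquad \operatorname{Re}\Phi_a(\lambda)\ge\Phi_a(\eta)+c\xi^2. \tag{2.12}
$$
The second estimate holds because the linear term does not depend on $a$. The third follows by restricting $\int e^{-\eta u/a}(1-\cos(\xi u/a))\Pi(du)$ to small $u$.

Let $\mathcal C_\eta$ consist of the segment from $\eta-i\xi_0$ to $\eta+i\xi_0$ and two rays leaving its upper and lower endpoints in the directions $e^{\pm2\pi i/3}$. Laplace inversion, with the contour deformed using (2.11), gives
$$
G(a)=\frac1{2\pi i}\int_{\mathcal C_\eta}e^{\lambda t-l\Phi_a(\lambda)}\,d\lambda. \tag{2.13}
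$$

*Step 2: large $t$.* Put $m=(l-\kappa t)/\sqrt t$. Take $\eta=t^{-1/2}$ if $m\ge0$ and $\eta=-t^{-1/2}$ otherwise. On the segment, (2.12) gives
$$
\operatorname{Re}\big(\lambda t-l\Phi_a(\lambda)\big)\le-|m|/\kappa+Cl/t-cl\xi^2 .
$$
Up to two derivatives in $a$ introduce a factor at most $C(1+l/t+l\xi^2)^2$. Note that $l/t=\kappa+m/\sqrt t$. Hence, for $t$ above a fixed threshold $t_*$, the segment contributes at most $C(1+l)^{-1/2}e^{-c|m|}$ to $\bar G$.

By (2.11), the rays contribute at most $Ce^{\eta t-cl}$. Since $\eta>0$ only when $l\ge\kappa t$, this is at most $Ce^{-\sqrt t-cl}$ after decreasing $c$. Also $|m|\le l+\sqrt t$, and $|m|\ge\kappa\sqrt t/2$ when $l\le\kappa t/2$. Therefore
$$
\bar G\le Ct^{-1/2}e^{-c|m|},\qquad t\ge t_*. \tag{2.14}
$$
With (2.10), this bounds $J$ on $[t_*,\infty)$.

Substitute $\lambda=z/\sqrt t$ on the segment and let $t\to\infty$ with $m$ convergent. The exponent tends to $-mz/\kappa+z^2(\log2)/a$. Dominated convergence gives
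$$
\sqrt t\,G(a)\to\kappa\sqrt{a/\gamma}\;\phi\big(m\sqrt{a/\gamma}\big),
$$
together with the first derivative in $a$. By (2.10) and (2.14), dominated convergence applies again and yields $J(t)\to\mathbb E(1-Z^2)^2/4=1/2$.

*Step 3: $t\le t_*$.* Take $\eta=1/4$. Then (2.11) holds on the whole contour, with different constants. Hence
$$
\int_0^\infty\bar G\,dl\le C\int_{\mathcal C_{1/4}}|e^{\lambda t}|\,|\lambda|^{-1/2}\,|d\lambda|\le Ct^{-1/2}\le CU(t).
$$
Together with (2.10), this completes the proof. $\square$

## 3. Minimax risk for the drift parameter

The regulator determines $\mu$ to accuracy $T^{-1/2}$, so we consider alternatives with the same $\mu$. Through an interior point $\vartheta_0=(\theta_0,\sigma_0)$ of $K$, take the curve
$$
\vartheta_a=(a\theta_0,\ \sigma_0/\sqrt a). \tag{3.1}
$$
After a change of time and space units, $\vartheta_0=(1,\sqrt2)$. By (2.2), the process under $\vartheta_a$ is then $a^{-1}(X^\circ_{at},L^\circ_{at})$ with $X^\circ_0=ax$.

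Consider one gap of length $h$ with starting state $x$. Let $I(x,h)$ be the Fisher information of $(X_h,L_h)$ about $a$ at $a=1$. Let $I^+(x,h)\ge I(x,h)$ be the information when the first and last zero are also revealed. At a general $a$, the two quantities are $a^{-2}I(ax,ah)$ and $a^{-2}I^+(ax,ah)$.

**Lemma 5.** *There is an absolute constant $C$ such that*
$$
I^+(x,h)\le C\big(1+(h\wedge1)x^2\big)\qquad\text{for all }x\ge0,\ h>0.
$$
*Uniformly for $x$ in compact subsets of $(0,\infty)$,*
$$
\limsup_{h\to0}I(x,h)\le\tfrac12,\qquad \limsup_{h\to\infty}I(x,h)\le\tfrac52 .
$$

**Proof of Lemma 5.** Put $\beta(s)=2s/(e^{2s}-1)\in(0,1]$. Under $\vartheta_a$, the density (2.9) becomes
$$
\big[af_{ax}(as)\big]\,\big[ag_{al}(at)\big]\,\big[a^2f_{ay}(au)e^{-a^2y^2/2}\big].
$$
By (2.6) and (2.8), the logarithmic derivatives of these factors at $a=1$ are
$$
\begin{aligned}
S_1&=S_1(x,s)=1-\beta(s)+(1-z^2)\big(1-s-\beta(s)/2\big),\\
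S_2&=G'(1)/G(1),\\
S_3&=1-y^2+S_1(y,u)=2-u-\beta(u)+(1-w^2)\big(1-\beta(u)/2\big).
\end{aligned}
$$
On $\{H>h\}$, the rescaled density (2.7) has score
$$
S_0=(1-\zeta^2)\big(1-\beta(h)/2\big)-\frac{\zeta hx}{\sqrt{e^{2h}-1}}+\frac{\omega}{e^\omega-1}\big(2-h-\beta(h)\big).
$$

*The uniform bound.* Given $(s,u,y)$, the variable $l$ has density $g_l(t)/U(t)$. Thus $\mathbb E[S_2^2\mid s,u,y]=J(t)\le C$.

Given $s$, the variable $w$ has density $we^{-w^2/2}$, and $u$ has density $U(h-s-u)\bar\Pi(u)$. Since $u^p\bar\Pi(u)\le Ce^{-u/2}$ and $U(t)\le C(1+t^{-1/2})$, every conditional moment of $S_3$ is bounded.

Next, $z$ has the law of $|Z|$ and $|S_1|\le C(1+z^2)(1+s)$. On $\{H>h\}$, the density of $\zeta$ is at most $\phi$. Combining these bounds, with $H=\frac12\log(1+x^2/Z^2)$, we get
$$
I^+(x,h)\le \frac{Cx^2h^2}{e^{2h}-1}+C\,\mathbb E\big[(1+Z^2)^2(1+H\wedge h)^2\big].
$$
For $h\le1$ the expectation is bounded. For $h>1$ it is at most $C(1+x^2)$, because $H\le x+\frac12\log(1+Z^{-2})$. This proves the first assertion.

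For the limits, we may let $x$ vary with $h$ and converge to a positive number.

*The limit $h\to0$.* The event $\{H<h\}$ contributes at most $C\,\mathbb E[(1+Z^2)^2;H<h]\to0$. For fixed $\zeta$, we have $\omega\to\infty$ and $S_0\to(1-\zeta^2)/2$. Dominated convergence gives $I^+(x,h)\to1/2$.

*The limit $h\to\infty$.* The event $\{H>h\}$ contributes at most $C(1+h)^2\mathbb P(H>h)^{1/2}\to0$. On $\{H<h\}=\{L_h>0\}$, write the score as
$$
(S_2+1-y^2)+S_4,\qquad S_4=S_1(x,s)+S_1(y,u).
$$
The bounds on $\bar G$ allow us to differentiate $\int G(a)\,dl=U(at)$, which gives $\mathbb E[S_2\mid s,u,y]=-\beta(t)/2$. Since $t\to\infty$ in probability, Lemma 4 yields
$$
\mathbb E\big[(S_2+1-y^2)^2;H<h\big]\to\tfrac12+2 .
$$

It remains to show that $\mathbb E[S_4\mid y,l]\to0$ in $L^2$ on this event. Put $m=(l-\kappa h)/\sqrt h$. By (2.9), Lemma 4 and Scheffé's theorem, the density of $(s,u,y,m)$ converges in $L^1$ to
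$$
f_x(s)\,f_y(u)\,\kappa e^{-y^2/2}\,\gamma^{-1/2}\phi(m/\sqrt\gamma).
$$
The variable $S_4$ is bounded in $L^4$, so the densities multiplied by $S_4$ also converge in $L^1$. Under the limit law, $\mathbb E[S_4\mid y,m]=0$, because $\int S_1(x,s)f_x(s)\,ds=0$ for every $x>0$ by Lemma 3. Hence $\mathbb E[S_4\mid y,l]\to0$ in $L^1$, and in $L^2$ by interpolation. $\square$

The following theorem gives the lower bound for all ways of choosing the readings.

**Theorem 6.** *There is $c>0$, depending only on $K$ and $x$, such that for all $n\ge1$, $T\ge1$, all deterministic or adaptive designs, and all estimators $\hat\theta$,*
$$
\sup_{\vartheta\in K}\mathbb E_\vartheta(\hat\theta-\theta)^2\ge c\Big(\frac1n+\frac1T\Big).
$$

**Proof of Theorem 6.** First fix $\sigma$ and reveal the whole path on $[0,T]$. By Girsanov's theorem, the score for $\theta$ is $S=-\sigma^{-1}\int_0^TX_t\,dW_t$, and
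$$
\mathbb ES^2=\sigma^{-2}\int_0^T\mathbb EX_t^2\,dt\le\frac T{2\theta}+C. \tag{3.2}
$$
Lemma 3 gives the bound $c/T$.

Next restrict to a fixed arc of (3.1) inside $K$, and reveal the first and last zero in each gap. The rule choosing the times does not depend on $a$, so the likelihood is the product of the one-gap densities. By Lemma 3, their scores are martingale differences. By Lemma 5, the total information is at most
$$
C\sum_{k=0}^{n-1}\mathbb E\big(1+\delta_kX_{t_k}^2\big).
$$
Since $h_k$ is $\mathcal F_{t_k}$-measurable, the strong Markov property gives
$$
\mathbb E\big[X_{t_{k+1}}^2-X_{t_k}^2\mid\mathcal F_{t_k}\big]=(1-e^{-2\theta h_k})(v-X_{t_k}^2).
$$
Summing over $k$ yields $\sum_k\mathbb E[(1-e^{-2\theta h_k})X_{t_k}^2]\le x^2+nv$. As $\delta_k\le C(1-e^{-2\theta h_k})$, the total information is at most $Cn$. Lemma 3 gives the bound $c/n$, and the two bounds together prove the theorem. $\square$

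We now construct an estimator attaining this order. Let $\hat\mu$ be the projection of $L_T/T$ onto the range of $\mu$ over $K$. Define
$$
\big(A_k,\,M_k(\theta)\big)=
\begin{cases}
\Big(\dfrac{(\Delta_kX-\Delta_kL)^2}{h_k},\ \dfrac{F(\theta h_k)}{\theta^2h_k}\Big),&h_k\le1,\\[3mm]
\Big(X_{t_{k+1}}^2,\ \dfrac{\pi}{2\theta^2}\Big),&h_k>1.
\end{cases}
$$
By Lemma 1, the stationary mean of $A_k$ is $\mu^2M_k(\theta)$. Let $\bar A$ and $\bar M$ be the averages over $k$. Let $\bar\theta_n$ be the point of $\Theta$ at which $\bar M$ is closest to $\bar A/\hat\mu^2$.

**Theorem 7.** *For every deterministic design with $T\ge1$, every $\vartheta\in K$ and every $p\ge2$,*
$$
\|\bar\theta_n-\theta\|_p^2\le C\Big(\frac1n+\frac1T\Big).
$$

**Proof of Theorem 7.** For a short gap $h$,
$$
M_k(\theta)=\frac\pi\theta\,\frac{1-r(\theta h)}{\theta h}+h+2h\int_0^1\frac{\chi(\theta hs)}{\theta h}\,ds .
$$
By concavity, the last term and the ratio $(1-r(\theta h))/(\theta h)$ are nonincreasing in $\theta$. The ratio is bounded above and away from zero, and the last term is at most $2(\log2)/\theta$. Thus $c\le M_k\le C$ and $M_k'\le-c$ on $\Theta$. The same bounds are immediate for long gaps. It follows that
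$$
|\bar\theta_n-\theta|\le C|\bar A-\mu^2\bar M(\theta)|+C|\hat\mu-\mu|. \tag{3.3}
$$

The family $(A_k)$ is regular. For long gaps this follows from (2.1). For a short gap,
$$
\Delta_kX-\Delta_kL=\sigma\Delta_kW-\theta\int_{t_k}^{t_{k+1}}X_t\,dt .
$$
Given $X_{t_k}=y$, this has $L^p$ norm at most $C\sqrt{h_k}(1+y)$. By (2.3), it changes by at most $\theta h_k|y-y'|$ when $y$ is replaced by $y'$. These two facts give the required bounds.

Lemmas 2 and 1(a) now bound the two terms in (3.3) by $Cn^{-1/2}$ and $CT^{-1/2}$ in $L^p$. $\square$

We turn to exact constants. For a sequence of designs and an interior point $\vartheta_0$ of $K$, let
$$
\mathcal R_n(\varepsilon)=\inf_{\hat\theta}\sup_{|\vartheta-\vartheta_0|\le\varepsilon}\mathbb E_\vartheta(\hat\theta-\theta)^2 .
$$
We write $\mathcal R_n\simeq\rho_n$ if the lower and upper limits of $\mathcal R_n(\varepsilon)/\rho_n$ along the sequence both tend to $1$ as $\varepsilon\downarrow0$.

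Let $\mathcal S$ index the short gaps, and put $T_0=\sum_{\mathcal S}h_k$ and $D=\sum_{\mathcal S}h_kX_{t_k}^2$. Define
$$
\tilde\theta_n^{\,0}=-\frac1D\sum_{\mathcal S}X_{t_k}(\Delta_kX-\Delta_kL),\qquad \psi(\theta)=\frac1{T_0}\sum_{\mathcal S}\int_0^{\theta h_k}r(s)\,ds .
$$
For equal gaps $h\le1$, $\tilde\theta_n^{\,0}$ is the LSE $\tilde\theta_n$. The *corrected LSE* $\check\theta_n$ is the point of $\Theta$ at which $\psi$ is closest to $\tilde\theta_n^{\,0}$.

The next theorem identifies the designs for which the variance $2\theta$ is attainable.

**Theorem 8.** *Consider deterministic designs with $T\to\infty$, and let $\vartheta_0$ be interior to $K$.*

a. *$\mathcal R_n\simeq2\theta_0/T$ if and only if*
$$
\sum_kh_k(h_k\wedge1)=o(T). \tag{3.4}
$$
*This condition remains necessary when $\sigma$ is known.*

b. *Under (3.4) and $\mathbb P_{\vartheta_0}$, we have $\sqrt T(\check\theta_n-\theta_0)\Rightarrow\mathcal N(0,2\theta_0)$.*

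c. *For equal gaps $h\to0$, the uncorrected LSE $\tilde\theta_n$ has this limit if and only if $nh^3\to0$.*

**Proof of Theorem 8.** *Sufficiency.* Under (3.4), $T_0/T\to1$ and $\sum_{\mathcal S}h_k^2=o(T)$. Hence $\psi(\theta)\to\theta$ and $\psi'\to1$ uniformly on $\Theta$. For $k\in\mathcal S$, put
$$
\xi_k=\frac\theta{h_k}\int_{t_k}^{t_{k+1}}X_{t_k}(X_t-X_{t_k})\,dt .
$$
To check regularity, let $e_s(y)=\mathbb E_yX_s$. By (2.1),
$$
e_s'(y)=e^{-\theta s}\,\mathbb P\Big(|Z|\le y\big/\sqrt{v(e^{2\theta s}-1)}\Big).
$$
Markov's inequality and (2.1) give $|e_s(y)-y|+y|e_s'(y)-1|\le C\sqrt s(1+y)$ for $s\le1$. Thus $(\xi_k)$ is regular, and so is $(\sqrt{h_k}X_{t_k}^2)_{k\in\mathcal S}$. Lemmas 1 and 2 give
$$
\Big\|\sum_{\mathcal S}h_k\xi_k-vT_0(\psi(\theta)-\theta)\Big\|_p=o(\sqrt T),\qquad \|D-vT_0\|_p\le C\sqrt T .
$$
By (1.1), $D(\tilde\theta_n^{\,0}-\theta)=\sum_{\mathcal S}h_k\xi_k-\sigma\sum_{\mathcal S}X_{t_k}\Delta_kW$. Therefore, in every $L^p$,
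$$
D\big(\tilde\theta_n^{\,0}-\psi(\theta)\big)=-\sigma\sum_{\mathcal S}X_{t_k}\Delta_kW+o(\sqrt T).
$$
The sum is a stochastic integral with bracket $D$, and $D/T\to v$. The martingale central limit theorem yields
$$
\sqrt T\big(\tilde\theta_n^{\,0}-\psi(\theta)\big)\Rightarrow\mathcal N(0,2\theta).
$$
This proves (b). For equal gaps, $r'(0)=-1$ gives $\sqrt T(\theta-\psi(\theta))\sim\frac12\theta^2\sqrt{nh^3}$, which proves (c).

The argument also applies along parameter sequences converging to an interior point. Moreover, $\psi'\ge2/\pi$, $\mathbb P(D<vT_0/2)=O(T^{-2})$, and $\check\theta_n$ is bounded. Hence $\sqrt T(\check\theta_n-\theta)$ is bounded in $L^4$, and its second moment tends to $2\theta$ locally uniformly. The matching lower bound follows from (3.2) and Lemma 3.

*Necessity.* Suppose $\sum_kh_k\delta_k\ge2\varepsilon_0T$ along a subsequence. In this part, constants may depend on $\varepsilon_0$. Gaps longer than $\varepsilon_0$ have total length at least $\varepsilon_0T$. Fix $\sigma$. By Itô's formula and (2.2), the score of the whole path is
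$$
S=-\frac{X_T^2-x^2-\sigma^2T}{2\sigma^2}-\frac1{2\theta}\int_0^{\theta T}(X_t^\circ)^2\,dt .
$$
Put $b=\varepsilon_0\min\Theta$. On the time scale of $X^\circ$, we can choose at least $T/2-C$ nonoverlapping intervals of length $b$, each lying within a gap and starting after time $1$.

Let $\mathcal G$ be generated by the readings and the values of $(X^\circ,L^\circ)$ at the endpoints of these intervals. Given $\mathcal G$, the path pieces between consecutive revealed times are independent. An interval starting at time $\tau$ therefore contributes $\mathbb E\Lambda(X^\circ_\tau)/(4\theta^2)$ to $\mathbb E\operatorname{Var}(S\mid\mathcal G)$, where
$$
\Lambda(y)=\mathbb E_y\operatorname{Var}\Big(\int_0^b(X_t^\circ)^2dt\ \Big|\ X^\circ_b,L^\circ_b\Big).
$$

For $y>0$, the event $L_b^\circ=0$ has positive probability. On this event, the conditional path law is absolutely continuous with respect to a Brownian bridge law, under which the integral has no atoms. Hence $\Lambda(y)>0$. For $\tau\ge1$, the density of $X_\tau^\circ$ is uniformly bounded below on $[1,2]$, so $\mathbb E\Lambda(X_\tau^\circ)\ge c$.

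The information in the readings is consequently at most
$$
\mathbb ES^2-\mathbb E\operatorname{Var}(S\mid\mathcal G)\le\frac T{2\theta}-cT+C,
$$
uniformly on $K$. By Lemma 3, $\mathcal R_n\simeq2\theta_0/T$ fails. $\square$

Finally, we treat the regime in which the term $1/n$ dominates. For a long gap, let $B_k(\mu)=(\Delta_kL-\mu h_k)^2/h_k$. Define $\Xi=\sum_k\Xi_k$, where
$$
\Xi_k(\theta,\mu)=
\begin{cases}
\dfrac{A_k}{\mu^2M_k(\theta)}-1,&h_k\le1,\\[3mm]
\dfrac{2A_k}{\mu^2M_k(\theta)}+\dfrac{B_k(\mu)}{\mu^2V_{h_k}(\theta)}-3,&h_k>1.
\end{cases}
$$
Let $N$ be the number of short gaps plus five times the number of long gaps. Our estimator is the one-step correction
$$
\theta_n^*=\bar\theta_n\big(1-\Xi(\bar\theta_n,\hat\mu)/N\big).
$$

**Theorem 9.** *Let $x>0$ and let $\vartheta_0$ be interior to $K$. Consider deterministic designs with $n\to\infty$ and $T/n\to\infty$. Suppose the empirical distribution of the gaps converges weakly on $[0,\infty]$ to the law with mass $1-q$ at $0$ and mass $q$ at $\infty$, where $q\in[0,1]$. Then*
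$$
\mathcal R_n\simeq\frac{2\theta_0^2}{(1+4q)\,n}.
$$
*Moreover, $n\,\mathbb E_\vartheta(\theta_n^*-\theta)^2\to2\theta^2/(1+4q)$ uniformly on $K$.*

**Proof of Theorem 9.** *Lower bound.* Use the curve (3.1). By the Markov property, the information in the readings is
$$
a^{-2}\sum_k\mathbb E_aI(aX_{t_k},ah_k).
$$
Since $x>0$, (2.1) shows that the laws of $X_t$, $t\ge0$, are tight in $(0,\infty)$ and have bounded fourth moments, uniformly on $K$. By Lemma 5, the information is at most
$$
a^{-2}n\Big(\frac{1-q}2+\frac{5q}2+o(1)\Big),
$$
uniformly for $a$ near $1$. Apply Lemma 3 on a fixed small interval around $1$, let $n\to\infty$, and then shrink the interval.

*Expansion of the estimator.* The orders below hold in every $L^p$, uniformly on $K$. Direct differentiation gives
$$
F(0)=0,\qquad F'(0)=\pi,\qquad F''(s)=2\Big(\sqrt{1-e^{-2s}}-e^{-s}\arcsin e^{-s}\Big).
$$
Hence $M_k\to\pi/\theta$ in $C^2(\Theta)$ as $h_k\to0$. Similarly, $V_h\to2(\log2)/\theta$ in $C^2(\Theta)$ as $h\to\infty$. All the functions $1/M_k$ and $1/V_{h_k}$ occurring in $\Xi$ are uniformly bounded in $C^2(\Theta)$.

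On long gaps, both $B_k(\mu)$ and $(\Delta_kL-\mu h_k)/\sqrt{h_k}$ are regular, by Lemma 1(a) and (2.3). Thus, for bounded deterministic $\alpha_k$, with sums over long gaps,
$$
\sum\alpha_k\big(B_k(\hat\mu)-B_k(\mu)\big)=-2(\hat\mu-\mu)\sum\alpha_k(\Delta_kL-\mu h_k)+(\hat\mu-\mu)^2\sum\alpha_kh_k=O(1).
$$
At the true $\theta$, replacing $\hat\mu$ by $\mu$ therefore changes $\Xi$ and $\partial_\theta\Xi$ by $O(1+n/\sqrt T)=o(\sqrt n)$.

The stationary mean of $\theta\,\partial_\theta\Xi_k$ is bounded. It tends to $1$ as $h_k\to0$ and to $5$ as $h_k\to\infty$. By Lemma 2, $\theta\,\partial_\theta\Xi(\theta,\mu)=N+o(n)$. Also $\sup_\Theta|\partial_\theta^2\Xi(\cdot,\hat\mu)|=O(n)$. Theorem 7 and Taylor's formula now give
$$
\theta_n^*-\theta=-\frac\theta N\,\Xi(\theta,\mu)+o(n^{-1/2}). \tag{3.5}
$$

*The second moment.* Let $m_k(y)=\mathbb E[\Xi_k\mid X_{t_k}=y]$, so that $\nu(m_k)=0$. We claim that
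$$
|m_k(y)|\le C\epsilon_k(1+y^2),\qquad \epsilon_k=\min(h_k,h_k^{-1/2})\le\delta_k. \tag{3.6}
$$
For a short gap $h$, expand $(\sigma W_h-\theta\int_0^hX)^2$. The cross term involves $\mathbb E_y[W_h\int_0^h(X_s-y)ds]$, which is $O(h^2(1+y))$ by (2.1). So the conditional mean of $A_k$ is $\sigma^2+O(h(1+y^2))$, which gives (3.6).

For a long gap, (2.3) and Lemma 1(a) give $|m_k(y)-m_k(y')|\le Ch_k^{-1/2}(1+y+y')|y-y'|$. Integrating $y'$ against $\nu$ gives (3.6).

By Gaussian smoothing, $|(P_1m_k)'(y)|\le C\epsilon_k(1+y^2)$. With (2.3), this implies $|P_tm_k(y)|\le C\epsilon_ke^{-\theta t}(1+y^3)$ for all $t\ge0$. Hence, by (2.5),
$$
\mathbb E\Big(\sum_km_k(X_{t_k})\Big)^2\le C\sum_{j\le k}\epsilon_j\delta_ke_{jk}\le C\sum_j\epsilon_j=o(n).
$$

The variables $\Xi_k-m_k(X_{t_k})$ are martingale differences. Their conditional variances given $X_{t_k}=y$ are at most $C(1+y^4)$. Locally uniformly in $y$, they tend to $\operatorname{Var}Z^2=2$ as $h_k\to0$. By Lemma 1, they tend to $\operatorname{Var}(2Z_1^2+Z_2^2)=10$ as $h_k\to\infty$. Therefore $\mathbb E\,\Xi(\theta,\mu)^2=2N+o(n)$. Since $N/n\to1+4q$, the result follows from (3.5). $\square$

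**Remark 10.** The regulator cannot be dropped from Theorem 7. For equal gaps $h\ge1$, (2.1) and the chain rule bound the Kullback–Leibler divergence of the law of $(X_{t_1},\dots,X_{t_n})$ from $\nu^{\otimes n}$ by $Cne^{-2\theta h}$. The law $\nu$ depends only on $v$, and $K$ contains points with the same $v$ and different $\theta$. If $h/\log n\to\infty$, no estimator based on the states alone is consistent on $K$. With the regulator and $x>0$, the local minimax risk is asymptotic to $2\theta^2/(5n)$.

**Remark 11.** The term $1/n$ disappears when there is a second barrier at $b>x$ whose regulator $R$ is also recorded. Let $p(y)\propto e^{-\theta y^2/\sigma^2}$ be the invariant density on $[0,b]$. Repeat (2.4) with $Q'(y)=p(0)p(y)^{-1}\int_y^bp$ and with $Q'(y)=p(b)p(y)^{-1}\int_0^yp$; compare Huang et al. (2014). This shows that $L_T/T$ and $R_T/T$ estimate $\mu_L=\sigma^2p(0)/2$ and $\mu_R=\sigma^2p(b)/2$ with risk $O(1/T)$. The identities
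$$
\theta/\sigma^2=b^{-2}\log(\mu_L/\mu_R),\qquad \sigma^2=2\mu_L/p(0)
$$
recover $\vartheta$ by a map that is Lipschitz on the image of $K$. Projecting onto that image, a single reading at time $T$ gives risk $O(1/T)$.

## 4. Numerical results

Table 1 evaluates the leading terms in Theorems 8 and 9 for $\theta=1$, $x>0$ and $n=10^4$. The entries come from the asymptotic formulas and are not simulations.

**Table 1.** Leading term of the local minimax risk.

| Design | $T$ | Formula | Value |
|---|---|---|---|
| Equal gaps, $h=0.01$ | $10^2$ | $2\theta/T$ | $2\times10^{-2}$ |
| $n-1$ equally spaced readings in $[0,1]$, one at $T$ | $10^6$ | $2\theta^2/n$ | $2\times10^{-4}$ |
| $n/2$ close pairs, evenly spread | $10^6$ | $2\theta^2/(3n)$ | $6.7\times10^{-5}$ |
| Equal gaps, $h=100$ | $10^6$ | $2\theta^2/(5n)$ | $4\times10^{-5}$ |

Placing all but one reading in a unit interval costs only a factor of five relative to spreading them evenly. Along the curve (3.1), a vanishing gap carries information $1/2$ about $\log\theta$. A diverging gap carries $5/2$, of which $2$ comes from the state and $1/2$ from the fluctuation of the regulator.

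## 5. Conclusion

With the volatility unknown and the parameters in a compact rectangle, $n$ readings of a reflected OU process and its regulator, ending at time $T\ge1$, give minimax risk of order $1/n+1/T$ wherever they are placed. Adaptive sampling does not improve this order. A corrected LSE attains the variance $2\theta$ on every deterministic design sequence for which it is attainable in the local minimax sense. We have not determined the exact constant when a positive proportion of the gaps stay of order one, or the best constant over adaptive designs.
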